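\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Uncontrollable directions of coupled degenerate/singular parabolic equations and differences of squared Bessel zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the directions that one boundary control cannot reach in a resonant system of two parabolic equations. The diffusion operator is $\partial_x(x^\alpha\partial_x)+\mu x^{\alpha-2}$, with $0\le\alpha<1$ and $\mu\le(1-\alpha)^2/4$, and the coupling is constant and satisfies Kalman's condition. We prove that this number is bounded independently of the coupling if and only if $\mu\neq\alpha(3\alpha-4)/16$, a condition which excludes the heat equation. If moreover $\mu\ge(2\alpha-3)/4$, it never exceeds three. The proofs rest on a result about Bessel zeros: for each order $\nu\ge0$ other than $1/2$, every sufficiently large number is a difference of two squared zeros in at most five ways, and in at most one way if $\nu$ is rational. Systems of $N$ equations are also treated.
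\end{abstract}

\section{Introduction}
We are concerned with the loss of controllability in the system
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
y_t-(x^\alpha y_x)_x-\dfrac{\mu}{x^{2-\alpha}}\,y=Ay, & (t,x)\in(0,T)\times(0,1),\\[1mm]
y(t,0)=0,\quad y(t,1)=Bv(t), & t\in(0,T),\\
y(0,x)=y_0(x), & x\in(0,1).
\end{array}
\right.
\end{equation}
Throughout the paper $0\le\alpha<1$ and $\mu\le\mu(\alpha):=(1-\alpha)^2/4$. The state $y$ has $N\ge2$ components, the control $v\in L^2(0,T)$ is scalar, and $A\in\mathcal L(\mathbb R^N)$, $B\in\mathbb R^N$ satisfy
\begin{equation}\label{kalman}
\operatorname{rank}\,[B\,|\,AB\,|\cdots|\,A^{N-1}B]=N.
\end{equation}
The scalar operator in \eqref{sys} has the eigenvalues
\begin{equation}\label{eig}
\lambda_n=\kappa^2j_{\nu,n}^2,\qquad \kappa=\frac{2-\alpha}{2},\qquad \nu=\frac{\sqrt{\mu(\alpha)-\mu}}{\kappa},
\end{equation}
where $j_{\nu,1}<j_{\nu,2}<\cdots$ are the positive zeros of the Bessel function $J_\nu$.

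Our point of departure is the work of Allal, Hajjaj, Salhi and Sbai \cite{AHSS} on the case $N=2$. If $a_1,a_2$ are the eigenvalues of $A$, their results give the following alternative:
\begin{enumerate}
\item If $\lambda_n-\lambda_l\neq a_2-a_1$ whenever $n\ne l$, then \eqref{sys} is approximately and null controllable at every time.
\item If there is a \emph{resonance}, that is, $\lambda_n-\lambda_l=a_2-a_1$ for some $n\neq l$, then \eqref{sys} is not approximately controllable.
\end{enumerate}
For $\alpha=\mu=0$ this alternative is due to Fern\'andez-Cara, Gonz\'alez-Burgos and de Teresa \cite{FGT}. Criteria for $N$ equations were obtained in \cite{ABGT,BBGO,Olive} for the Laplacian, and in \cite{HMT} for degenerate operators controlled at the degenerate point.

These criteria decide whether a system is controllable. We ask how much is lost when it is not: \emph{how many directions can a single coupling matrix make uncontrollable?} The corresponding number is familiar for the Korteweg--de Vries equation at a critical length, where it shapes the nonlinear theory \cite{Rosier,CC}. It does not seem to have been studied for \eqref{sys}. We work in the state space $H=H^{-1,\mu}_\alpha(0,1)^N$ of Section \ref{sec-prel} and use the following notions.

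\begin{definition}
\begin{enumerate}
\item $\mathcal Z_T$ is the space of those $y_0\in H$ for which some control gives $y(T)=0$, and $\mathcal R_T$ is the space of the states $y(T)$ reached from $y_0=0$.
\item The \emph{defect} $\delta(A,B)$ is the codimension of $\mathcal Z_T$ in $H$.
\end{enumerate}
\end{definition}

We will check that $\mathcal Z_T=\overline{\mathcal R_T}$ and that this space does not depend on $T$. For $N=2$ and real $a_1<a_2$, the defect is $r_\nu\big((a_2-a_1)/\kappa^2\big)$, where
\[
r_\nu(c):=\#\big\{(n,l):\ j_{\nu,n}^2-j_{\nu,l}^2=c\big\},\qquad c>0.
\]
The order is $\nu=1/2$ exactly when $\mu$ equals
\[
\mu_*(\alpha):=\frac{\alpha(3\alpha-4)}{16},
\]
as it does for the heat equation. Then $j_{\nu,n}=n\pi$, resonances are factorizations of an integer, and the defect can be arbitrarily large. For the other orders, $j_{\nu,n}^2$ differs from a quadratic polynomial in $n$ by only $O(n^{-2})$, so one might expect the same behavior. We prove the opposite. For $N=2$ and $\mu\neq\mu_*(\alpha)$, Theorem \ref{thm-two} gives the following.
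\begin{enumerate}
\item The defect is bounded independently of $(A,B)$. Apart from finitely many values of $a_2-a_1$, it is at most $5$, at most $3$ if $\nu$ is algebraic, and at most $1$ if $\nu$ is rational.
\item If $\mu\ge(2\alpha-3)/4$, the defect is at most $3$ without exception. This covers every $\mu\ge0$ with $(\alpha,\mu)\ne(0,0)$. For the critical constant $\mu=\mu(\alpha)$ it is at most $1$.
\item For fixed $\alpha$, the values of $\mu$ which allow a defect of $2$ or more form a countable dense set.
\end{enumerate}
Outside this countable set and $\mu_*(\alpha)$, the largest defect of a system of $N$ equations is exactly $N(N-1)/2$; see Theorem \ref{thm-N}.

The best earlier bound on $r_\nu$ that we know comes from the recent work of Binyamini, Kiro, Kozma and Pila \cite[Theorem 1.2]{BKKP}. Using o-minimality and functional transcendence, they show that tuples of zeros of $J_\nu$, $\nu\ne1/2$, are sparse on any algebraic variety, apart from obvious families. Applied to the hyperbolas $X^2-Y^2=c$, their theorem gives $r_\nu(c)=O(c^\epsilon)$ for every $\epsilon>0$, and a power of $\log c$ for half-integer orders. For these particular varieties we obtain the bound $5$ for large $c$. For the quadric $X_1^2+X_2^2=X_3^2+X_4^2$ and rational $\nu\neq1/2$, we obtain finiteness in place of sparsity (Corollary \ref{cor}).

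Our method is different. Three resonances with the same $c$ span a lattice triangle. A third-order convexity property, which fails for $\nu=1/2$, prevents this triangle from being flat, and its area can then be compared with the spacing of the spectrum. The use of lattice triangles goes back to Jarn\'ik \cite{Jarnik}; see also \cite{BP}. Our statements for rational $\nu$ are akin to a theorem of Rudnick and Wigman \cite{RW}, by which a small Robin parameter removes the arithmetic multiplicities of the Laplacian on a square. The study of higher differences of Bessel zeros through $J_\nu^2+Y_\nu^2$ comes from Lorch and Szego \cite{LS}.

The passage from the spectrum to the control system follows the moment method of \cite{FR,ABGT}. It relies on the following result of \cite{BBGO}.

\begin{theorem}\label{thm-bio}
Let $(\Lambda_k)_{k\ge1}$ be distinct complex numbers of nondecreasing modulus. Assume that there are positive constants $C_0,\rho,q,p_0$ such that:
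\begin{enumerate}
\item $\Re\Lambda_k>0$ and $|\Im\Lambda_k|\le C_0\sqrt{\Re\Lambda_k}$ for all $k$;
\item $\inf_{k\ne k'}|\Lambda_k-\Lambda_{k'}|>0$, and $|\Lambda_k-\Lambda_{k'}|\ge\rho|k^2-k'^2|$ for $|k-k'|\ge q$;
\item $\big|\#\{k:|\Lambda_k|\le r\}-p_0\sqrt r\,\big|\le C_0$ for all $r>0$.
\end{enumerate}
Then, given $N\geq1$, there are $T_0,C>0$ such that for $0<T<T_0$ one can find functions $q_{k,h}\in L^2(-T/2,T/2)$ with
\[
\int_{-T/2}^{T/2}s^{h'}e^{-\Lambda_{k'}s}q_{k,h}(s)\,ds=\delta_{kk'}\delta_{hh'},\qquad
\|q_{k,h}\|_{L^2}\le Ce^{C\sqrt{\Re\Lambda_k}+C/T}
\]
for all $k,k'\ge1$ and $0\le h,h'<N$.
\end{theorem}

The paper proceeds as follows. Section \ref{sec-prel} fixes the functional setting and proves the counting results for general perturbations of the squares. Section \ref{sec-spec} applies them to Bessel zeros and describes the resonances of the coupled operator. Section \ref{sec-contr} identifies the controllable states, and Section \ref{sec-defect} bounds the defect.

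\section{Preliminary results}\label{sec-prel}
\subsection{Functional framework}
Let $H^{1,\mu}_{\alpha,0}(0,1)$ be the completion of $C_c^\infty(0,1)$ for the norm
\[
\Big(\int_0^1\big(x^\alpha w_x^2-\mu x^{\alpha-2}w^2\big)\,dx\Big)^{1/2},
\]
and let $H^{-1,\mu}_\alpha(0,1)$ be its dual with pivot space $L^2(0,1)$. By \cite{BHV} (see also \cite[Proposition 3.1]{AHSS}), the associated self-adjoint operator has the eigenvalues \eqref{eig} and the orthonormal basis of eigenfunctions
\[
\Phi_n(x)=\frac{\sqrt{2-\alpha}}{|J_\nu'(j_{\nu,n})|}\,x^{\frac{1-\alpha}{2}}J_\nu(j_{\nu,n}x^\kappa).
\]
We have $|\Phi_n'(1)|^2=(2-\alpha)\lambda_n$ and $\|y\|_H^2=\sum_n|\langle y,\Phi_n\rangle|^2/\lambda_n$. Hence
\begin{equation}\label{iso}
y\longmapsto z=(z_n)_{n\ge1},\qquad z_n=\frac{\langle y,\Phi_n\rangle}{\Phi_n'(1)}\in\mathbb R^N,
\end{equation}
is an isomorphism from $H$ onto $\ell^2(\mathbb R^N)$.

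\subsection{Well-posedness and duality}
For $y_0\in H$ and $v\in L^2(0,T)$, system \eqref{sys} has a unique solution by transposition $y\in C([0,T];H)$. It satisfies
\[
\langle y(T),\varphi(T)\rangle=\langle y_0,\varphi(0)\rangle-\int_0^TB^*\varphi_x(t,1)\,v(t)\,dt
\]
for every solution $\varphi$ of the homogeneous adjoint system with $\varphi(T)\in H^{1,\mu}_{\alpha,0}(0,1)^N$. This is \cite[Propositions 2.2 and 2.3]{AHSS}, whose proofs use neither the size nor the form of $A$ and $B$. Taking $\varphi(t)=e^{(T-t)(A^*-\lambda_n)}w\,\Phi_n$ with $w\in\mathbb R^N$, we get, in the variables \eqref{iso},
\begin{equation}\label{duhamel}
z_n(T)=e^{T(A-\lambda_n)}z_n(0)-\int_0^Te^{(T-t)(A-\lambda_n)}B\,v(t)\,dt .
\end{equation}

\subsection{Differences of perturbed squares}
This subsection is independent of the control problem.

\begin{definition}
Let $t_*,L>0$. A function $F\in C^3([t_*,\infty))$ is \emph{$L$-admissible} if $F'>0$, $F''>0$, $F'''$ has no zero, and for some $b_0\in\mathbb R$
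\[
f(t):=F(t)-t^2-b_0\quad\text{satisfies}\quad |f(t)|\le L/t^2,\qquad t\ge t_*.
\]
\end{definition}

Fix such an $F$, a number $\vartheta\in\mathbb R$ and $c>0$. A \emph{representation} of $c$ is a pair $(s,t)$ of points of $(\vartheta+\mathbb Z)\cap[t_*,\infty)$ with $F(s)-F(t)=c$. We number the representations so that $t_1<t_2<\cdots$, and therefore $s_1<s_2<\cdots$. Set
\[
d_i=s_i-t_i\in\mathbb N^*,\qquad \varepsilon_i=s_i^2-t_i^2-c=f(t_i)-f(s_i),\qquad \omega=2\vartheta+1.
\]
Writing $s_i=n_i+\vartheta$ and $t_i=l_i+\vartheta$, we find
\begin{equation}\label{lattice}
\varepsilon_i=2m_i+\omega d_i-c,\qquad m_i=\frac{n_i(n_i-1)-l_i(l_i-1)}2\in\mathbb Z .
\end{equation}

\begin{lemma}\label{lem-two}
The function $f$ has no zero, and every $\varepsilon_i$ has the sign of $f$. For $i<j$,
\begin{equation}\label{twopoint}
0<d_i-d_j<t_j\qquad\text{and}\qquad 0<|\varepsilon_i-\varepsilon_j|<L/t_i^2 .
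\end{equation}
\end{lemma}

\begin{proof}
Since $f'''=F'''$ has a constant sign, $f''$ is strictly monotone. Its limit at infinity is $0$ because $f$ is bounded, so $f''f'''<0$. In the same way $f'f''<0$ and $ff'<0$. Thus $f$ has no zero, and both $|f|$ and $|f'|$ are strictly decreasing. In particular $\varepsilon_i$ has the sign of $f$.

As $c=\int_{t_i}^{t_i+d_i}F'$ and $F'$ is positive and strictly increasing, $d_i>d_j$. Also $d_i-d_j=(t_j-t_i)-(s_j-s_i)<t_j$. Finally $|\varepsilon_i|=\int_{t_i}^{t_i+d_i}|f'|$, which gives $0<|\varepsilon_j|<|\varepsilon_i|<|f(t_i)|\le L/t_i^2$.
\end{proof}

The main estimate concerns three representations.

\begin{lemma}\label{lem-three}
If $i<j<k$, then $2t_i^2\le L\,(d_i-d_k)$.
\end{lemma}

\begin{proof}
Let
\[
\Delta=(\varepsilon_i-\varepsilon_j)(d_j-d_k)-(\varepsilon_j-\varepsilon_k)(d_i-d_j).
\]
When we substitute \eqref{lattice}, both $c$ and $\omega$ cancel, so $\Delta$ is an even integer. By \eqref{twopoint}, $|\Delta|\le L(d_i-d_k)/t_i^2$. It remains to prove that $\Delta\ne0$.

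Suppose that $\Delta=0$. Then $\varepsilon_i-\xi d_i=\varepsilon_j-\xi d_j=\varepsilon_k-\xi d_k$ for some $\xi\in\mathbb R$. Define $g$ on $[F(t_*),\infty)$ by $g(F(t))=t^2-\xi t$. The function $G(u)=g(u+c)-g(u)$ takes the same value at $F(t_i)$, $F(t_j)$ and $F(t_k)$. Hence $G'$ has two zeros $u_1<u_2$. On the other hand,
\[
g''(F(t))=\frac{F''(t)}{F'(t)^3}\big(\xi-\psi(t)\big),\qquad
\psi=2t-\frac{2F'}{F''},\qquad \psi'=\frac{2F'F'''}{(F'')^2}\ne0 ,
\]
so $g''$ has at most one zero. Since $G'(u)=\int_u^{u+c}g''$, the function $g''$ changes sign at a point $u_0$ which lies in both $(u_1,u_1+c)$ and $(u_2,u_2+c)$. For $u\in[u_1,u_2]$ we then have $u<u_0<u+c$, and so $G''(u)=g''(u+c)-g''(u)\neq0$. This contradicts $G'(u_1)=G'(u_2)$.
\end{proof}

For small perturbations we obtain a bound which holds for every $c$.

\begin{proposition}\label{prop-three}
If $F$ is $L$-admissible and $L\le\min(4,t_*^2)$, then every $c>0$ has at most three representations.
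\end{proposition}

\begin{proof}
Suppose that there are four. We have $0<s_1\le s_2-1$, $t_2>1$ and $|\varepsilon_1-\varepsilon_2|<1$. Therefore
\[
t_2^2>t_2^2-t_1^2=s_2^2-s_1^2+\varepsilon_1-\varepsilon_2>2s_2-2>2d_2 .
\]
Lemma \ref{lem-three} for the indices $2,3,4$ gives $4d_2<2t_2^2\le L(d_2-d_4)<4d_2$, which is absurd.
\end{proof}

\begin{remark}\label{rem-sharp}
The bound three is optimal in this class. Take $F(t)=t^2+Lt^{-2}$, $t_*=1$, a large integer $k$, $m=2k^4-2k^2$, and the three pairs
\[
(n_i,l_i)=(2k^2-1,\,1),\quad(2k^2,\,2k),\quad(m+1,\,m).
\]
The numbers $n_i^2-l_i^2$ are $2m$, $2m$ and $2m+1$, and
\[
c_i:=F(s_i)-F(t_i)=n_i^2-l_i^2+2\vartheta d_i-Lw_i,\qquad w_i=t_i^{-2}-s_i^{-2}.
\]
For $0\le\vartheta\le1/(d_2-1)$, choose $L=2\vartheta(d_1-d_2)/(w_1-w_2)=O(1/k)$, so that $c_1=c_2$. On this interval $c_2-c_3$ goes from $-1$ to $1+o(1)$. It therefore vanishes at some $\vartheta>0$, where $0<L<1$.
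\end{remark}

For large $c$, an asymptotic expansion is enough and no smallness is needed.

\begin{theorem}\label{thm-count}
Let $(u_n)_{n\ge1}$ be a strictly increasing real sequence with an asymptotic expansion
\[
u_n\sim(n+\vartheta)^2+b_0+\sum_{k\ge1}\frac{b_k}{(n+\vartheta)^{2k}},\qquad n\to\infty,
\]
in which $b_k\neq0$ for some $k\ge1$. Then, for all sufficiently large $c$, the equation $u_n-u_l=c$ has at most five solutions. For all sufficiently large $c$, it has at most three if $\vartheta$ is algebraic and at most one if $\vartheta$ is rational.
\end{theorem}

\begin{proof}
Let $k\ge1$ be the first index with $b_k\ne0$, and put
\[
F_0(t)=t^2+b_0+b_kt^{-2k}+b_{k+1}t^{-2k-2}.
\]
Choose $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi(0)=1$, and set
\[
F(t)=F_0(t)+\sum_{n\ge1,\ n+\vartheta\ge1}\big(u_n-F_0(n+\vartheta)\big)\,\chi(t-n-\vartheta).
\]
The sum and its first three derivatives are $O(t^{-2k-4})$, whereas $F_0'''$ is asymptotic to a nonzero multiple of $t^{-2k-3}$. Hence $F$ is $L$-admissible on $[t_*,\infty)$ for some $L$ and $t_*$, and $F(n+\vartheta)=u_n$ on that interval.

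Now let $c\to\infty$ through values with at least two solutions $(n_i,l_i)$, numbered by increasing $l_i$. Define $s_i,t_i,d_i$ and $\varepsilon_i=s_i^2-t_i^2-c$ as before, so that \eqref{lattice} holds for all $i$. Since $u_{n_1}\ge c+u_1$, we have $s_1\to\infty$. Moreover
\[
u_{l_2}-u_1\ge u_{l_2}-u_{l_1}=u_{n_2}-u_{n_1}\ge u_{n_2}-u_{n_2-1}=2s_2+O(1).
\]
Consequently
\begin{equation}\label{spacing}
t_2\to\infty,\qquad\text{and}\qquad d_2<s_2\le t_2^2\quad\text{for large }c.
\end{equation}
In particular, Lemmas \ref{lem-two} and \ref{lem-three} apply to the solutions of index at least $2$.

\smallskip
\noindent\textbf{Case 1: $\vartheta$ is arbitrary.} Suppose that there are six solutions. Lemma \ref{lem-three} for the indices $2,3,4$, together with \eqref{twopoint}, gives $2t_2^2\le Lt_4$. Lemma \ref{lem-three} for the indices $4,5,6$, together with \eqref{spacing}, then gives
\[
2t_4^2\le Ld_4\le Ld_2\le Lt_2^2\le L^2t_4/2 .
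\]
Thus $t_4\le L^2/4$, which contradicts \eqref{spacing}.

\smallskip
\noindent\textbf{Case 2: $\vartheta$ is algebraic and irrational.} By Roth's theorem \cite{Roth}, there is $C>0$ such that $|\omega q+m|\ge q^{-5/4}/C$ for all integers $q\ge1$ and $m$. From \eqref{lattice} and \eqref{twopoint} we get $t_i^2\le CL(d_i-d_j)^{5/4}$ for $2\le i<j$. If there are four solutions, it follows that
\[
d_2\le t_2^2\le CL\,t_3^{5/4},\qquad t_3^2\le CL\,d_2^{5/4}\le(CL)^{9/4}\,t_3^{25/16}.
\]
So $t_3$ is bounded, which again contradicts \eqref{spacing}.

\smallskip
\noindent\textbf{Case 3: $\vartheta$ is rational.} Let $q\ge1$ be an integer with $q\omega\in\mathbb Z$, and enlarge $t_*$ so that $L/t_*^2\le1/q$. By \eqref{lattice}, $\varepsilon_1-\varepsilon_2\in q^{-1}\mathbb Z$. If $t_1\ge t_*$, this contradicts \eqref{twopoint}. Hence $t_1<t_*$, and the number $\eta=u_{l_1}-t_1^2-b_0$ belongs to a fixed finite set. Since $\varepsilon_1=\eta-f(s_1)$,
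\[
f(s_1)+\varepsilon_2\in\eta+q^{-1}\mathbb Z .
\]
The left side tends to $0$. It is not zero, because both of its terms have the sign of $f$. This is impossible, since a finite union of translates of $q^{-1}\mathbb Z$ has no accumulation point.
\end{proof}

\section{Spectral analysis}\label{sec-spec}
\subsection{Scalar degenerate/singular operators}
From now on we set
\[
\vartheta=\frac\nu2-\frac14,\qquad \omega=\nu+\frac12,\qquad \gamma=\nu^2-\frac14 .
\]
We first recall some classical facts. With $\beta=(n+\vartheta)\pi$, McMahon's expansion \cite[\S10.21(vi)]{DLMF} is the following series in odd powers of $\beta$:
\[
j_{\nu,n}\sim\beta-\frac{\gamma}{2\beta}-\frac{\gamma(7\gamma-6)}{24\beta^3}-\frac{\gamma(83\gamma^2-204\gamma+180)}{240\beta^5}-\cdots .
\]
Squaring it, we obtain
\begin{equation}\label{mcmahon}
j_{\nu,n}^2\sim\beta^2-\gamma+\frac{\gamma(3-2\gamma)}{6\beta^2}+\frac{c_2(\gamma)}{\beta^4}+\cdots,\qquad c_2\Big(\frac32\Big)=-\frac{27}{80}.
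\end{equation}
Thus some negative power of $\beta$ is present unless $\gamma=0$.

Next, define
\[
P(\zeta)=\frac{\pi\sqrt\zeta}{2}\Big(J_\nu(\sqrt\zeta)^2+Y_\nu(\sqrt\zeta)^2\Big),\qquad W(\zeta)=\zeta P(\zeta)^2,\qquad\zeta>0,
\]
and let $\theta_\nu$ be the continuous argument of $J_\nu+iY_\nu$ with $\theta_\nu(0+)=-\pi/2$. By \cite[\S10.18]{DLMF}, $\theta_\nu'(x)=1/P(x^2)$, so that $\theta_\nu(j_{\nu,n})=(n-\frac12)\pi$. At infinity,
\begin{align}
\theta_\nu(x)&=x-\Big(\frac\nu2+\frac14\Big)\pi+\frac{\gamma}{2x}+O(x^{-3}),\label{phase}\\
P(\zeta)&=1+\frac{\gamma}{2\zeta}+\frac{3\gamma(\gamma-2)}{8\zeta^2}+\frac{5\gamma(\gamma-2)(\gamma-6)}{16\zeta^3}+O(\zeta^{-4}).\label{modulus}
\end{align}
Finally, $\nu\mapsto j_{\nu,n}$ is continuous and increasing on $(-1,\infty)$ \cite[\S15.6]{Watson}. It is real analytic there because the zeros are simple.

To apply Proposition \ref{prop-three} we need inequalities which hold from the first zero on.

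\begin{lemma}\label{lem-W}
\begin{enumerate}
\item If $0\le\nu<\frac12$ and $\zeta>0$, then $W''(\zeta)>0$, $P(\zeta)<1$ and $|W'(\zeta)-1|\le\frac{7}{16}\zeta^{-2}$.
\item If $\frac12<\nu\le1$ and $\zeta\ge9$, then $W''(\zeta)<0$, $1<P(\zeta)\le1+\frac38\zeta^{-1}$ and $|W'(\zeta)-1|\le\frac{27}{32}\zeta^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start by writing $P-1$ as a Stieltjes transform, by the usual contour argument. In terms of the modified Bessel functions,
\[
P(\zeta)=\frac2\pi\sqrt\zeta\,K_\nu(i\sqrt\zeta)K_\nu(-i\sqrt\zeta),
\]
which is holomorphic on $\mathbb C\setminus(-\infty,0]$. Uniformly in $|\arg\zeta|\le\pi$, it tends to $1$ at infinity and is $O(|\zeta|^{1/2-\nu}\log^2|\zeta|)$ at the origin. The formula $K_\nu(e^{i\pi}x)=e^{-i\pi\nu}K_\nu(x)-i\pi I_\nu(x)$ \cite[\S10.34]{DLMF} gives
\[
\Im P(-u+i0)=\frac2\pi\cos(\pi\nu)\sqrt u\,K_\nu(\sqrt u)^2,\qquad u>0 .
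\]
For $0\le\nu\le1$, the number $-\cos\pi\nu$ has the sign of $\gamma$. Cauchy's formula on a keyhole contour thus yields $P=1+\operatorname{sgn}(\gamma)S$, where
\[
S(\zeta)=\int_0^\infty\frac{d\sigma(u)}{\zeta+u},\qquad d\sigma(u)=\frac{2|\cos\pi\nu|}{\pi^2}\sqrt u\,K_\nu(\sqrt u)^2\,du .
\]
The moments $M_k=\int u^k\,d\sigma$ are finite, and comparison with \eqref{modulus} shows that
\[
M_0=\frac{|\gamma|}2,\qquad M_1=\frac{3|\gamma|(2-\gamma)}8,\qquad M_2=\frac{5|\gamma|(2-\gamma)(6-\gamma)}{16}.
\]
The bounds on $P$ follow from $0<S\le M_0/\zeta$.

We have $W=\zeta+2\operatorname{sgn}(\gamma)\zeta S+\zeta S^2$ and
\[
0\le(\zeta S)'=\int\frac{u\,d\sigma}{(\zeta+u)^2}\le\frac{M_1}{\zeta^2}.
\]
Since $0\le-\zeta S'\le S$, also $|(\zeta S^2)'|=S|S+2\zeta S'|\le M_0^2/\zeta^2$. Hence $|W'-1|\le(2M_1+M_0^2)/\zeta^2$. The numerator is at most $7/16$ for $-\frac14\le\gamma<0$, and at most $27/32$ for $0<\gamma\le\frac34$.

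It remains to find the sign of $W''$. We use the identity
\begin{equation}\label{product}
\frac1{(\zeta+u)(\zeta+u')}=\int_0^1\frac{d\tau}{(\zeta+w)^2},\qquad w=\tau u+(1-\tau)u'.
\end{equation}

\noindent\textbf{Case 1: $0\le\nu<\frac12$.} Here $P(0+)=0$, so $\int u^{-1}d\sigma=1$ and
\[
P(\zeta)=\int_0^\infty\frac{\zeta}{\zeta+u}\,\frac{d\sigma(u)}u .
\]
By \eqref{product}, $W$ is an average of the functions $\zeta^3/(\zeta+w)^2$ with $w>0$. Their second derivatives are $6w^2\zeta/(\zeta+w)^4>0$.

\smallskip
\noindent\textbf{Case 2: $\frac12<\nu\le1$.} By \eqref{product}, $\zeta S^2$ is the integral of $\zeta/(\zeta+w)^2$ against a positive measure of mass $M_0^2$. The second derivative of the integrand is $2(\zeta+w)^{-3}-6w(\zeta+w)^{-4}\le2\zeta^{-3}$. The probability measure $u\,d\sigma/M_1$ has mean $M_2/M_1<5$, so Jensen's inequality gives
\[
W''(\zeta)\le-4\int\frac{u\,d\sigma}{(\zeta+u)^3}+\frac{2M_0^2}{\zeta^3}\le-\frac{4M_1}{(\zeta+5)^3}+\frac{2M_0^2}{\zeta^3}.
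\]
The right side is negative for $\zeta\geq9$, because
\[
\Big(1+\frac5\zeta\Big)^3\le\Big(\frac{14}9\Big)^3<5\le\frac{3(2-\gamma)}{\gamma}=\frac{2M_1}{M_0^2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop-adm}
Let $\nu\in[0,1]\setminus\{\frac12\}$ and $t_*=1+\vartheta$. There is an $L$-admissible function $F$ on $[t_*,\infty)$ such that $F(n+\vartheta)=j_{\nu,n}^2/\pi^2$ for all $n\ge1$, and
\[
\max\Big(L,\frac{L}{t_*^2}\Big)\le\frac1{3\pi^4}<\frac1{292}.
\]
\end{proposition}

\begin{proof}
Define $x(t)\ge j_{\nu,1}$ by $\theta_\nu(x(t))=\pi t-(\frac\nu2+\frac14)\pi$, and let $F=x^2/\pi^2$. Then $x(n+\vartheta)=j_{\nu,n}$ and $x'=\pi P(x^2)$. Therefore
\[
F'=\frac2\pi\sqrt{W(x^2)}>0,\qquad F''=2W'(x^2),\qquad F'''=2\pi^2W''(x^2)F'.
\]
We have $x\ge j_{0,1}>2$, and $x>j_{1/2,1}=\pi$ if $\nu>\frac12$. By Lemma \ref{lem-W}, $F''>0$ and $F'''$ has no zero.

By \eqref{phase}, the function $f=F-t^2+\gamma/\pi^2$ tends to $0$, and
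\[
\pi t-x(t)=\int_{x(t)}^\infty\Big(1-\frac1{P(\xi^2)}\Big)\,d\xi .
\]
Recall that $f''=2(W'(x^2)-1)$. If $\nu<\frac12$, the integral is negative, so $x>\pi t$ and $|f''(t)|\le\frac78(\pi t)^{-4}$. If $\nu>\frac12$, it is at most $3/(8x)$. Then $\pi t/x\le1+3/(8\pi^2)<1.04$, and
\[
|f''(t)|\le\tfrac{27}{16}(1.04)^4(\pi t)^{-4}\le2(\pi t)^{-4}.
\]
In both cases $f'$ has a limit at infinity, which must be $0$. Hence $f(t)=\int_t^\infty(\tau-t)f''(\tau)\,d\tau$. Since $\int_t^\infty(\tau-t)\tau^{-4}d\tau=1/(6t^2)$, we can take $L=7/(48\pi^4)$ in the first case, where $t_*\ge\frac34$, and $L=1/(3\pi^4)$ in the second, where $t_*>1$.
\end{proof}

We can now prove the result on Bessel zeros. Put
\[
R(\nu)=\sup_{c>0}r_\nu(c),\qquad R_\infty(\nu)=\limsup_{c\to\infty}r_\nu(c).
\]
The gaps $j_{\nu,n+1}^2-j_{\nu,n}^2$ tend to infinity, so only finitely many pairs $n>l$ have $j_{\nu,n}^2-j_{\nu,l}^2$ below a given bound. Thus, if $R_\infty(\nu)$ is finite, so is $R(\nu)$, and $r_\nu(c)\le R_\infty(\nu)$ for all but finitely many $c$.

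\begin{theorem}\label{thm-bessel}
Let $\nu\ge0$.
\begin{enumerate}
\item If $\nu=\frac12$, then $r_\nu$ takes every nonnegative integer value.
\item If $\nu\ne\frac12$, then $R(\nu)<\infty$ and $R_\infty(\nu)\le5$. Moreover, $R_\infty(\nu)\le3$ if $\nu$ is algebraic, and $R_\infty(\nu)=1$ if $\nu$ is rational.
\item If $\nu\in[0,1]\setminus\{\frac12\}$, then $R(\nu)\le3$. If in addition $\nu$ is rational with denominator at most $146$, then $R(\nu)=1$.
\item The set $\{\nu\ge0:R(\nu)\ge2\}$ is countable and dense in $[0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Here $j_{\nu,n}=n\pi$. The solutions of $n^2-l^2=3^{2k+1}$ are given by $n-l=3^i$ with $0\le i\le k$. So $r_\nu(3^{2k+1}\pi^2)=k+1$, while $r_\nu(\pi^2)=0$.

\item By \eqref{mcmahon}, Theorem \ref{thm-count} applies to $u_n=j_{\nu,n}^2/\pi^2$.

\item The first claim follows from Propositions \ref{prop-three} and \ref{prop-adm}. Let $\nu$ have denominator $q\le146$, and suppose that some number has two representations. By \eqref{lattice}, $2q(\varepsilon_1-\varepsilon_2)$ is an integer. This is impossible, since $0<|\varepsilon_1-\varepsilon_2|<1/292$ by \eqref{twopoint}.

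\item For distinct pairs $(n,l)$ and $(n',l')$ with $n>l$ and $n'>l'$, consider the analytic function
\[
D(\nu)=j_{\nu,n}^2-j_{\nu,l}^2-j_{\nu,n'}^2+j_{\nu,l'}^2,\qquad\nu>-1 .
\]
Recall that $j_{1/2,n}=n\pi$ and $j_{-1/2,n}=(n-\frac12)\pi$. If $D$ vanished at both $\frac12$ and $-\frac12$, we would have $n^2-l^2=n'^2-l'^2$ and $n-l=n'-l'$, and the pairs would coincide. Hence each $D$ has at most countably many zeros, and the set is countable.

For the density, let $0\le\nu_1<\nu_2$. Choose positive integers $k,q$ with $\nu_1+\frac12<2k/q<\nu_2+\frac12$, and take
\[
n=l+q+1,\qquad l'=\frac{n(n-1)-l(l-1)}2+k,\qquad n'=l'+1 .
\]
By \eqref{mcmahon}, $D(\nu)/\pi^2\to(\nu+\frac12)q-2k$ as $l\to\infty$, for each fixed $\nu$. For large $l$ we thus have $D(\nu_1)<0<D(\nu_2)$, and $D$ has a zero in $(\nu_1,\nu_2)$.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{cor}
For rational $\nu\ge0$, $\nu\ne\frac12$, the equation
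\[
j_{\nu,n_1}^2+j_{\nu,n_2}^2=j_{\nu,n_3}^2+j_{\nu,n_4}^2
\]
has only finitely many solutions with $\{n_1,n_2\}\ne\{n_3,n_4\}$. For $\nu=0$ and $\nu=1$ it has none.
\end{corollary}

\begin{proof}
We may assume that $n_1>n_3$. Then $(n_1,n_3)$ and $(n_4,n_2)$ are distinct pairs counted by the same $r_\nu(c)$, and items 2 and 3 of Theorem \ref{thm-bessel} apply.
\end{proof}

\subsection{Vectorial degenerate/singular operators}
From here on we allow complex states and controls. Since $A$ and $B$ are real, this replaces $\mathcal Z_T$ and $\mathcal R_T$ by their complexifications and does not change the defect. For real data, real controls are recovered by taking real parts.

Let $a_1,\dots,a_p$ be the distinct eigenvalues of $A$, with algebraic multiplicities $k_1,\dots,k_p$. The spectrum of the coupled operator is
\[
\Sigma=\{\Lambda_{n,i}:n\ge1,\ 1\le i\le p\},\qquad\Lambda_{n,i}=\lambda_n-a_i .
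\]
For $\Lambda\in\Sigma$, let $I_\Lambda$ be the set of those $i$ for which $\Lambda=\Lambda_{n,i}$ with some, necessarily unique, $n$. As $\lambda_{n+1}-\lambda_n\to\infty$, only finitely many $I_\Lambda$ have more than one element.

By \eqref{kalman}, every $w\in\mathbb C^N$ can be written $w=Q(A)B$, where the polynomial $Q$ is unique modulo the characteristic polynomial of $A$. The linear forms
\[
\ell_{i,h}(w)=Q^{(h)}(a_i),\qquad1\le i\le p,\quad0\le h<k_i,
\]
are therefore coordinates on $\mathbb C^N$. We have $\ell_{i,h}(B)=\delta_{h0}$, and Leibniz's rule gives
\begin{equation}\label{flow}
\ell_{i,h}\big(e^{t(A-\lambda_n)}w\big)=e^{-\Lambda_{n,i}t}\sum_{g=0}^h\binom hg t^{h-g}\,\ell_{i,g}(w),\qquad t\in\mathbb R .
\end{equation}
Call a sequence $(z_n)_{n\geq1}$ in $\mathbb C^N$ \emph{compatible} if
\begin{equation}\label{compat}
\ell_{i,h}(z_n)=\ell_{j,h}(z_l)\quad\text{whenever }\Lambda_{n,i}=\Lambda_{l,j}\text{ and }h<\min(k_i,k_j).
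\end{equation}
Let $H_c$ be the space of those $y\in H$ whose sequence \eqref{iso} is compatible.

\begin{proposition}\label{prop-vec}
\begin{enumerate}
\item If $(z_n)$ is compatible, so is $(e^{t(A-\lambda_n)}z_n)$ for every $t\in\mathbb R$.
\item $H_c$ is closed, and
\begin{equation}\label{codim}
\operatorname{codim}H_c=\sum_{\Lambda\in\Sigma}\Big(\sum_{i\in I_\Lambda}k_i-\max_{i\in I_\Lambda}k_i\Big).
\end{equation}
\item If $M>\max_i|a_i|$, the set $\Sigma+M$, ordered by modulus, satisfies the assumptions of Theorem \ref{thm-bio}.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item This follows from \eqref{flow}.
\item For fixed $\Lambda$ and $h<\max_{I_\Lambda}k_i$, condition \eqref{compat} equates $\#\{i\in I_\Lambda:k_i>h\}$ coordinates. The number of independent equations is one less. Different pairs $(\Lambda,h)$ involve disjoint sets of coordinates, and summation gives \eqref{codim}.
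\item The real parts are bounded below by a positive constant, and the imaginary parts are bounded. Two distinct points with the same $n$ are at distance at least $\min_{i\ne j}|a_i-a_j|$. Two points with different $n$ are at distance at least $1$, with finitely many exceptions. So the set is uniformly separated.

Next, $|\Lambda_{n,i}+M|^{1/2}=\kappa\pi n+O(1)$, and there are finitely many coincidences. The counting function is therefore $p\sqrt r/(\kappa\pi)+O(1)$, and the $k$th point satisfies $|\Lambda_k|^{1/2}=\kappa\pi k/p+O(1)$. Hence, for some $\rho>0$, we have $|\Lambda_k-\Lambda_{k'}|\ge\big||\Lambda_k|-|\Lambda_{k'}|\big|\ge\rho|k^2-k'^2|$ as soon as $|k-k'|$ is large enough.\qedhere
\end{enumerate}
\end{proof}

\section{Boundary controllability at resonance}\label{sec-contr}
We now check that the finitely many conditions \eqref{compat} are the only obstruction to approximate and null controllability.

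\begin{theorem}\label{thm-contr}
For every $T>0$ one has $\mathcal Z_T=\overline{\mathcal R_T}=H_c$. In particular, $\delta(A,B)$ is given by \eqref{codim}. Every $y_0\in H_c$ has a null control with
\[
\|v\|_{L^2(0,T)}\le Ce^{C/T}\|y_0\|_H,
\]
where $C$ depends only on $\alpha,\mu,A$ and $B$.
\end{theorem}

\begin{proof}
\noindent\textbf{Necessary condition.} The constant sequence $(B,B,\dots)$ is compatible. By \eqref{duhamel} and item 1 of Proposition \ref{prop-vec}, $y(T)\in H_c$ if and only if $y_0\in H_c$, whatever the control. Thus $\mathcal Z_T\subset H_c$ and $\overline{\mathcal R_T}\subset H_c$.

\smallskip
\noindent\textbf{Sufficient condition.} Let $T_0$ and $(q_{\Lambda,h})$ be given by Theorem \ref{thm-bio} for $\Sigma+M$. We may assume that $T<T_0$. For larger times, a control on an interval of length $T_0/2$ is followed by zero for null controllability, and preceded by zero for reachability.

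Let $y_0\in H_c$, and let $(w_n)$ be a finitely supported compatible sequence. Multiply \eqref{duhamel} by $e^{-\frac T2(A-\lambda_n)}$ and use \eqref{flow}. We see that $z_n(T)=w_n$ for all $n$ if and only if
\begin{equation}\label{moment}
\int_{-T/2}^{T/2}s^he^{-\Lambda_{n,i}s}\,v\Big(\frac T2-s\Big)\,ds=\ell_{i,h}\Big(e^{\frac T2(A-\lambda_n)}z_n(0)-e^{-\frac T2(A-\lambda_n)}w_n\Big)
\end{equation}
for all $n$, $i$ and $h<k_i$. By compatibility, the right side depends only on $\Lambda=\Lambda_{n,i}$ and on $h$. Call it $c_{\Lambda,h}$. Then \eqref{moment} is solved by
\[
v\Big(\frac T2-s\Big)=e^{-Ms}\sum_{\Lambda\in\Sigma}\ \sum_{h<\max_{I_\Lambda}k_i}c_{\Lambda,h}\,q_{\Lambda,h}(s),
\]
provided that the series converges in $L^2$.

If $w=0$, then $|c_{\Lambda_{n,i},h}|\le Ce^{-\lambda_nT/2}\|y_0\|_H$. Using $C\sqrt{\lambda_n}\le\lambda_nT/4+C^2/T$ and $\lambda_n\ge n^2/C$, we get
\[
\|v\|_{L^2(0,T)}\le Ce^{C/T}\|y_0\|_H\sum_{n\ge1}e^{C\sqrt{\lambda_n}-\lambda_nT/2}\le C'e^{C'/T}\|y_0\|_H .
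\]
Hence $H_c\subset\mathcal Z_T$, with the stated cost.

If $y_0=0$, the series is a finite sum, so every finitely supported compatible sequence is reached. Such sequences are dense in $H_c$, because \eqref{compat} constrains only finitely many terms. Hence $H_c\subset\overline{\mathcal R_T}$.
\end{proof}

\section{The number of uncontrollable directions}\label{sec-defect}
We are ready to answer the question of the introduction. We begin with two equations.

\begin{theorem}\label{thm-two}
Let $N=2$, $0\le\alpha<1$ and $\mu\le\mu(\alpha)$, and let $(A,B)$ range over the pairs satisfying \eqref{kalman}. The defect is zero unless $A$ has two real eigenvalues $a_1<a_2$, in which case
\[
\delta(A,B)=r_\nu\Big(\frac{a_2-a_1}{\kappa^2}\Big).
\]
Moreover:
\begin{enumerate}
\item If $\mu=\mu_*(\alpha)$, every nonnegative integer is the defect of some pair.
\item If $\mu\ne\mu_*(\alpha)$, the defect is bounded independently of $(A,B)$. When $a_2-a_1$ lies outside a finite set depending on $(\alpha,\mu)$, it is at most $5$, at most $3$ if $\nu$ is algebraic, and at most $1$ if $\nu$ is rational.
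\item If $\mu\ne\mu_*(\alpha)$ and $\mu\ge(2\alpha-3)/4$, then $\delta(A,B)\le3$ for every pair. If in addition $\nu$ is rational with denominator at most $146$, for instance if $\mu=\mu(\alpha)$, then $\delta(A,B)\le1$ for every pair.
\item For each $\alpha$, the set of those $\mu$ for which some pair has $\delta(A,B)\ge2$ is countable and dense in $(-\infty,\mu(\alpha)]$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm-contr} and \eqref{codim}, the defect is the number of $\Lambda\in\Sigma$ for which $I_\Lambda$ has two elements. This requires $a_1\ne a_2$, and these $\Lambda$ correspond to the solutions of $\lambda_n-\lambda_l=a_2-a_1$. There is no solution when the eigenvalues are nonreal, since their difference is then nonreal.

By \eqref{eig}, $\mu\mapsto\nu$ is a decreasing homeomorphism from $(-\infty,\mu(\alpha)]$ onto $[0,\infty)$. It sends $\mu(\alpha)$, $\mu_*(\alpha)$ and $(2\alpha-3)/4$ to $0$, $\frac12$ and $1$. The four items now follow from Theorem \ref{thm-bessel}.
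\end{proof}

For general $N$, let $D_N(\alpha,\mu)$ be the supremum of $\delta(A,B)$ over the pairs satisfying \eqref{kalman}.

\begin{theorem}\label{thm-N}
Let $N\ge2$, $0\le\alpha<1$ and $\mu\le\mu(\alpha)$. Then $D_N(\alpha,\mu)$ is finite if and only if $\mu\ne\mu_*(\alpha)$. In that case
\[
\binom N2\le D_N(\alpha,\mu)\le\min\Big\{R(\nu)\binom N2,\ R_\infty(\nu)\binom N2+C_\nu N\Big\},
\]
where $R_\infty(\nu)\le5$ and $C_\nu$ depends only on $\nu$. In particular:
\begin{enumerate}
\item For each $\alpha$, the equality $D_N=N(N-1)/2$ holds for all $N$ when $\mu$ lies outside a countable set. It holds for $\mu=\mu(\alpha)$.
\item If $\nu\ne\frac12$ is rational, then $D_N=N^2/2+O(N)$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bounds, take $B=(1,\dots,1)^*$ and a diagonal matrix $A$ with distinct real entries, so that \eqref{kalman} holds. If two entries differ by $\kappa^2c$, then $\delta(A,B)\ge r_\nu(c)$ by \eqref{codim}. Thus $D_N=\infty$ when $\nu=\frac12$.

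Next take $a_i=-\lambda_i$ for $1\le i\le N$. Then $\Lambda_{n,i}=\Lambda_{i,n}$, so the $N^2$ numbers $\Lambda_{n,i}$ with $n,i\le N$ take at most $N(N+1)/2$ values. By \eqref{codim}, $\delta(A,B)\ge\binom N2$.

For the upper bounds, observe that
\[
\sum_{i\in I}k_i-\max_{i\in I}k_i\le\sum_{i,j\in I,\ i<j}\min(k_i,k_j).
\]
Indeed, the pairs containing a fixed index of maximal multiplicity already give the left side. Summing over $\Lambda$, we obtain
\[
\delta(A,B)\le\sum_{(i,j):\ a_j-a_i\in(0,\infty)}\min(k_i,k_j)\ r_\nu\Big(\frac{a_j-a_i}{\kappa^2}\Big).
\]
The weights $\min(k_i,k_j)$ add up to at most $\sum_{i<j}k_ik_j\le\binom N2$, which gives the first bound. For a given $c$, each $i$ has at most one partner $j$ with $a_j-a_i=\kappa^2c$, so these pairs have total weight at most $N$. This gives the second bound, with the finite sum
\[
C_\nu=\sum_{c>0}\max\big(r_\nu(c)-R_\infty(\nu),\,0\big).
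\]
The two particular cases follow from Theorem \ref{thm-bessel}.
\end{proof}

\begin{remark}
We do not claim that the constants $3$ and $5$ are optimal for Bessel zeros. By Theorem \ref{thm-bessel}, the maximum of $R(\nu)$ over $[0,1]\setminus\{\frac12\}$ is $2$ or $3$. We have not decided which, and Remark \ref{rem-sharp} shows that admissibility alone cannot exclude $3$. We also do not know whether $R(\nu)$ stays bounded for $\nu>1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AHSS} B. Allal, A. Hajjaj, J. Salhi and A. Sbai, \emph{Boundary controllability for a coupled system of degenerate/singular parabolic equations}, Evol. Equ. Control Theory 11 (2022); arXiv:2104.00610.

\bibitem{ABGT} F. Ammar-Khodja, A. Benabdallah, M. Gonz\'alez-Burgos and L. de Teresa, \emph{The Kalman condition for the boundary controllability of coupled parabolic systems. Bounds on biorthogonal families to complex matrix exponentials}, J. Math. Pures Appl. 96 (2011), 555--590.

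\bibitem{BBGO} A. Benabdallah, F. Boyer, M. Gonz\'alez-Burgos and G. Olive, \emph{Sharp estimates of the one-dimensional boundary control cost for parabolic systems and application to the $N$-dimensional boundary null controllability in cylindrical domains}, SIAM J. Control Optim. 52 (2014), 2970--3001.

\bibitem{BHV} U. Biccari, V. Hern\'andez-Santamar\'ia and J. Vancostenoble, \emph{Existence and cost of boundary controls for a degenerate/singular parabolic equation}, Math. Control Relat. Fields 12 (2022), 495--530.

\bibitem{BKKP} G. Binyamini, A. Kiro, G. Kozma and J. Pila, \emph{Counting Bessel zeros and applications}, arXiv:2610.28477.

\bibitem{BP} E. Bombieri and J. Pila, \emph{The number of integral points on arcs and ovals}, Duke Math. J. 59 (1989), 337--357.

\bibitem{CC} E. Cerpa and E. Cr\'epeau, \emph{Boundary controllability for the nonlinear Korteweg--de Vries equation on any critical domain}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009), 457--475.

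\bibitem{FR} H. O. Fattorini and D. L. Russell, \emph{Exact controllability theorems for linear parabolic equations in one space dimension}, Arch. Rational Mech. Anal. 43 (1971), 272--292.

\bibitem{FGT} E. Fern\'andez-Cara, M. Gonz\'alez-Burgos and L. de Teresa, \emph{Boundary controllability of parabolic coupled equations}, J. Funct. Anal. 259 (2010), 1720--1758.

\bibitem{HMT} V. Hern\'andez-Santamar\'ia, S. Majumdar and L. de Teresa, \emph{Boundary null controllability of a class of 2-d degenerate parabolic PDEs}, arXiv:2412.08767.

\bibitem{Jarnik} V. Jarn\'ik, \emph{\"Uber die Gitterpunkte auf konvexen Kurven}, Math. Z. 24 (1926), 500--518.

\bibitem{LS} L. Lorch and P. Szego, \emph{Higher monotonicity properties of certain Sturm--Liouville functions}, Acta Math. 109 (1963), 55--73.

\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}, Chapter 10, \url{https://dlmf.nist.gov/10}.

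\bibitem{Olive} G. Olive, \emph{Boundary approximate controllability of some linear parabolic systems}, Evol. Equ. Control Theory 3 (2014), 167--189.

\bibitem{Rosier} L. Rosier, \emph{Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain}, ESAIM Control Optim. Calc. Var. 2 (1997), 33--55.

\bibitem{Roth} K. F. Roth, \emph{Rational approximations to algebraic numbers}, Mathematika 2 (1955), 1--20.

\bibitem{RW} Z. Rudnick and I. Wigman, \emph{The Robin problem on rectangles}, J. Math. Phys. 62 (2021); arXiv:2103.15129.

\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.

\end{thebibliography}

\end{document}
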